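\documentclass[10pt,draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Cfb{C^{\mathrm{fb}}}
\def\cS{\mathcal{S}}

\begin{document}
\title{Feedback capacity of the $q$-ary symmetric channel with a limit on repeated symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary symmetric channel with error probability $0<\epsilon<1-1/q$ and noiseless feedback is studied under the constraint that no symbol is sent more than $k$ times in a row, where $(q,k)\neq(2,1)$. Let $\log\lambda$ be the noiseless capacity of the constraint. It is shown that the constraint costs no capacity if and only if $\epsilon\ge1-\lambda/q$. Below this threshold, the feedback capacity is an explicit series for $k=1$, and for $k\ge2$ it is determined by a contraction on functions of one real variable. In the same range, no finite $Q$-graph gives a tight upper bound. Feedback strictly increases capacity for all these channels, and the low-noise expansion of the feedback capacity has no $\epsilon\log\epsilon$ term. The results rest on an exact description, valid for every discrete memoryless channel, of the output processes that a run-limited encoder with feedback can produce. For channels with a unique capacity-achieving input distribution, this description also yields a single-letter test of whether given run limits are free.
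\end{abstract}

\section{Introduction}
Take a channel on $q\ge3$ letters that delivers its input with probability $1-\epsilon$, and otherwise outputs one of the other letters uniformly at random. Give the encoder noiseless feedback, and forbid it to send the same letter twice in a row. We will show that this rule costs nothing when $1/q\le\epsilon<1-1/q$, and that for $0<\epsilon<1/q$ the capacity is
\begin{equation}\label{eq:k1}
\Cfb=(1-\epsilon)\log(q-1)-H_2(\epsilon)+\frac{(q-1)\epsilon(1-\epsilon)}{q-1-\epsilon(1-\epsilon)}\left[H(L)+\log\frac{q}{(q-1)^2}\right],
\end{equation}
where $L$ is an explicit mixture of two geometric random variables.

The question behind this formula comes from the work of Sabag, Permuter and Kashyap \cite{SPK}. They found the feedback capacity of the binary-input binary-output (BIBO) channel with crossover probabilities $\alpha,\beta$ when the input has no repeated ones. Their answer contains the product $\alpha(1-\beta)$, which emerges from the solution of a Bellman equation. This product has a direct meaning: for $\alpha+\beta<1$, it is the largest probability with which an allowed input pair produces the forbidden word $11$ at the \emph{output}. It is then natural to ask: \emph{which output processes can a constrained encoder produce with feedback, and what happens when the ban on repeats applies to every symbol?}

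We answer the first part for every discrete memoryless channel (DMC) with a separate run limit for each symbol. A single encoder minimizes the probabilities of all runs along all output sequences at once, and so the attainable processes are described by explicit linear inequalities. We then solve the resulting optimization for the $q$-ary symmetric channel with any common run limit $k$. For $q=2$ this is the binary symmetric channel (BSC) with a maximum-runlength constraint. For $q=4$ it is the homopolymer constraint of DNA storage \cite{ImminkCai}.

The feedback capacity of a constrained channel can be written as a dynamic programming (DP) problem \cite{YKT}, whose state in our setting is a probability vector with $qk$ entries. Analytic work has concentrated on the binary erasure channel \cite{SPKbec,PSP,RK}, where an unerased output reveals the input. The closest exact result with substitution errors is \cite{SPK}, where one of two symbols is limited. For the case without feedback, see the bounds in \cite{Thangaraj} and the expansions in \cite{HanMarcus}.

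Limiting every symbol changes the picture of \cite{SPK} in three ways. First, the constraint becomes free at a positive noise level; for $q=4$ and $k=3$ this happens at $\epsilon\approx0.0122$. Second, the $\epsilon\log\epsilon$ term in the low-noise expansion cancels exactly. Third, the optimal input of \cite{SPK} is described by a $Q$-graph with four nodes, whereas below our threshold no finite $Q$-graph makes the upper bound of \cite{SPP} tight. Whether finite graphs always suffice was asked in \cite{SPP,SHP}. (For general finite-state channels, finite-letter formulas were excluded in \cite{GBSP} by a discontinuity argument.)

Two other lines of work are related. Our optimization is a version of the capacity problem for semiconstrained systems \cite{EMS}, in which the probability of a word is bounded given each past rather than on average. Also, the optimal encoder reacts to an error by completing a forbidden run at the output. Reserving a pattern to flag errors is the idea of Schalkwijk's repetition strategies \cite{Schalkwijk} and of the rubber method of Ahlswede, Deppe and Lebedev \cite{ADL}. For $q=2$, our thresholds are the crossover probabilities at which Schalkwijk's strategies reach capacity. In those schemes the message is constrained, while the channel input is not.

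Section~\ref{sec:def} defines the problem and Section~\ref{sec:main} states the capacity results. Section~\ref{sec:out} characterizes the attainable output processes. The optimal input distribution is described in Section~\ref{sec:opt} and derived in Section~\ref{sec:dp}. Section~\ref{sec:end} concludes, and the remaining proofs are in the appendices.

\section{Notation and problem definition}\label{sec:def}
Logarithms are natural, $H_2$ is the binary entropy, $\bar c=1-c$ and $c^+=\max(c,0)$. We write $y^m=(y_1,\dots,y_m)$, and $i^{[m]}$ is the word of $m$ copies of the letter $i$. An output history is denoted by $u$ or $v$, its probability by $P(u)$, and the probability that it is followed by the word $y^m$ by $P(y^m|u)$.

The channel is a DMC $W(y|x)$ with $q\ge2$ input letters and a finite output alphabet. Each input letter $i$ has a \emph{run limit} $k_i\in\{1,2,\dots,\infty\}$, and the word $i^{[k_i+1]}$ may not be sent. The case $q=2$ with both limits equal to $1$ allows only two sequences and is excluded throughout. A feedback code chooses $X_t$ as a function of a uniform message and $Y^{t-1}$, and obeys the limits. The supremum of the rates achievable with vanishing average error probability is $\Cfb$.

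\begin{definition}
An \emph{encoder} is a family of distributions $p(x_t|x^{t-1},y^{t-1})$, $t\ge1$. It is \emph{admissible} if it obeys the run limits with probability one. Its \emph{profile} is the family $\xi_i(u)=\Pr[X_{t+1}=i\mid Y^t=u]$.
\end{definition}
A profile determines the output law through $P(y|u)=\sum_i\xi_i(u)W(y|i)$. A code of finite length is regarded as an admissible encoder by letting it change symbol at every later time.

\begin{lemma}\label{lem:op}
Let $J_n$ be the supremum of $\sum_{t=1}^nI(X_t;Y_t|Y^{t-1})$ over admissible encoders. Then $\Cfb=\lim_nJ_n/n$.
\end{lemma}
\begin{proof}
Fano's inequality gives $\Cfb\le\liminf J_n/n$. Conversely, $n$ steps of an encoder amount to a random choice of a deterministic strategy $G$, with $I(G;Y^n)=\sum_tI(X_t;Y_t|Y^{t-1})$. Use strategies as the inputs of a DMC with output $Y^n$. There is an allowed word of length four with any prescribed first and last letters, so four guard symbols can keep the runs of successive blocks apart. The DMC coding theorem gives $\Cfb\ge J_n/(n+4)$.
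\end{proof}

In the \emph{symmetric setting}, all limits equal some $k<\infty$, and $W(y|x)$ equals $a=1-\epsilon$ for $y=x$ and $b=\epsilon/(q-1)$ for $y\ne x$. We assume $0<\epsilon<1-1/q$, so that $0<b<1/q<a$. Put
\[
\eta=a^kb,\qquad\eta'=(q-1)\eta,\qquad g(c)=H_2(c)+\bar c\log(q-1).
\]
Then $H(Y_t|X_t)=g(a)$, and the unconstrained capacity is $\log q-g(a)$. The noiseless capacity is $\log\lambda$, where $\lambda\in(1,q)$ solves
\begin{equation}\label{eq:lambda}
(q-1)\sum_{j=1}^k\lambda^{-j}=1.
\end{equation}
Define $\epsilon^*=1-\lambda/q$. The condition $\epsilon<\epsilon^*$ says that $(q-1)\sum_{j=1}^k(qa)^{-j}<1$. Summing the geometric series gives
\begin{equation}\label{eq:below}
\epsilon<\epsilon^*\iff\eta<q^{-(k+1)}.
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Feedback capacity}
For $\epsilon<\epsilon^*$, let $\cS=[\eta',q\eta]$. For $\rho\in\mathbb R$ and a bounded function $V$ on $\cS$, define
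\begin{equation}\label{eq:T}
(T_\rho V)(s)=\sup_{\substack{c_1,\dots,c_k\in(0,1/q]\\c_1\cdots c_k=s}}\ \sum_{j=1}^kc_1\cdots c_{j-1}\left[g(c_j)-\rho+\bar c_jV\!\left(\frac{\eta'}{\bar c_j}\right)\right].
\end{equation}
The coefficients of $V$ are nonnegative and sum to $1-s\le1-\eta'$. Hence $T_\rho$ is a contraction in the supremum norm. Denote its fixed point by $V^\rho$.

\begin{theorem}[Symmetric channel]\label{thm:cap}
In the symmetric setting, the following hold.
\begin{enumerate}
\item $\Cfb$ equals the unconstrained capacity $\log q-g(a)$ if and only if $\epsilon\ge\epsilon^*$.
\item If $\epsilon<\epsilon^*$, then $\Cfb=\rho-g(a)$, where $\rho$ is the unique solution of
\begin{equation}\label{eq:root}
\rho=\log q+V^\rho(q\eta).
\end{equation}
\end{enumerate}
\end{theorem}
Part 1 is proved in Section~\ref{sec:out} and part 2 in Section~\ref{sec:dp}. For the BSC with no three equal bits in a row, $\epsilon^*=(3-\sqrt5)/4$. When $k=1$, we have $\epsilon^*=1/q$, and there is nothing to optimize in \eqref{eq:T}.

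\begin{corollary}[No repeated symbols]\label{cor:k1}
For $k=1$, $q\ge3$ and $0<\epsilon<1/q$, the feedback capacity is \eqref{eq:k1}, where
\[
\Pr[L=n]=\bar\theta\,\epsilon\bar\epsilon^{\,n-1}+\theta\,\bar\epsilon\epsilon^{n-1}\quad(n\ge1),\qquad\theta=\frac{\epsilon(1-q\epsilon)}{(q-1)(1-2\epsilon)}.
\]
\end{corollary}

The threshold is a special case of a test that needs no symmetry.

\begin{theorem}[When run limits are free]\label{thm:free}
Let $W$ have a unique capacity-achieving input distribution $\xi^*$, with output distribution $p^*$. Let $\ell_i=\min\{p^*(y)/W(y|i):W(y|i)>0\}$. Then $\Cfb$ equals the unconstrained capacity if and only if
\begin{equation}\label{eq:free}
\xi_i^*\le(1-\xi_i^*)\sum_{j=1}^{k_i}\ell_i^{\,j}\qquad\text{for every $i$ with }k_i<\infty.
\end{equation}
\end{theorem}
If such a channel has only positive transition probabilities, then $\ell_i>\xi_i^*$, and so all sufficiently large finite limits are free.

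\subsection{Feedback increases capacity}
\begin{theorem}\label{thm:inc}
In the symmetric setting, $\Cfb$ is strictly larger than the capacity without feedback, for every $0<\epsilon<1-1/q$.
\end{theorem}
In particular, the constraint is never free without feedback. The proof is in Appendix~\ref{app:inc}.

\begin{theorem}[Low noise]\label{thm:low}
In the symmetric setting, let $r_j=\sum_{l=0}^{k-j}\lambda^{-l}$, and let $\pi$ be the distribution on $\{1,\dots,k\}$ with $\pi_j$ proportional to $\lambda^{-j}r_j$. For fixed $q,k$ and $\epsilon\to0$,
\begin{equation}\label{eq:low}
\Cfb=\log\lambda-\left[(k+1)\log\lambda-\log\frac q{q-1}+\sum_{j=1}^k\pi_j\log r_j\right]\epsilon+o(\epsilon).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:low}. By contrast, the unconstrained channel and the constrained BSC of \cite{SPK} both lose order $\epsilon\log(1/\epsilon)$.

\section{The Output Processes of a Constrained Encoder}\label{sec:out}
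In this section $W$ is any DMC. Let $\xi(u)$ be an arbitrary input distribution for each history $u$, and let $P$ be the resulting output law. For a history $u$, an input letter $i$ and outputs $y^m$, define $\Delta_m=\Delta_m(u,i,y^m)$ by
\begin{equation}\label{eq:Delta}
\Delta_0=P(u)\xi_i(u),\qquad\Delta_m=W(y_m|i)\Delta_{m-1}-P(uy^m)\bar\xi_i(uy^m).
\end{equation}

\begin{theorem}\label{thm:real}
Every encoder with profile $\xi$ satisfies
\begin{equation}\label{eq:runs}
\Pr[Y^{t+m}=uy^m,\ X_{t+1}=\dots=X_{t+m+1}=i]\ge\Delta_m(u,i,y^m)^+,
\end{equation}
where $t$ is the length of $u$. There is an encoder with profile $\xi$ that attains equality for all $u,i,m,y^m$ simultaneously. Consequently, $\xi$ is the profile of an admissible encoder if and only if $\Delta_{k_i}(u,i,y^{k_i})\le0$ for all $u$, all $i$ with $k_i<\infty$, and all $y^{k_i}$.
\end{theorem}
\begin{proof}
Let $E_m$ be the left side of \eqref{eq:runs}, so that $E_0=\Delta_0$. The event $\{Y^{t+m}=uy^m,\ X_{t+1}=\dots=X_{t+m}=i\}$ has probability $W(y_m|i)E_{m-1}$. Therefore
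\begin{equation}\label{eq:step}
E_m\ge\big(W(y_m|i)E_{m-1}-P(uy^m)\bar\xi_i(uy^m)\big)^+,
\end{equation}
and \eqref{eq:runs} follows by induction. Once $\Delta_m$ is nonpositive it stays nonpositive, so equality in \eqref{eq:step} at every step gives equality in \eqref{eq:runs}.

We construct such an encoder by induction on time. The first input is drawn from $\xi(\emptyset)$. Given a nonempty history $v$ of positive probability, let $z$ be the conditional distribution of the last input, and write $\xi$ for $\xi(v)$. There is a coupling of $z$ and $\xi$ that gives each pair $(i,i)$ the mass $(z_i+\xi_i-1)^+$. Indeed, if $z_i+\xi_i\ge1$ for some $i$, take a coupling in which at least one coordinate always equals $i$, and note that $z_j+\xi_j\le1$ for $j\ne i$. Otherwise, a coupling with no diagonal mass exists by the supply--demand form of Hall's theorem. Its condition for a single letter is $z_i\le1-\xi_i$, and any two letters together can be followed by every letter.

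Draw the next input according to this coupling. Within the event that the last input is $i$, assign the repetitions to the \emph{shortest} current runs first, randomizing at the boundary length. Suppose that, given $v$, the input ends in at least $m$ copies of $i$ with probability $r$. Then the probability that it does so and that $i$ is sent again is
\[
\big((z_i+\xi_i-1)^+-(z_i-r)\big)^+=(r-\bar\xi_i)^+.
\]
Multiplying by $P(v)$, with $v=uy^m$, gives equality in \eqref{eq:step}.
\end{proof}

We call this the \emph{shortest-run encoder} of $\xi$. In the symmetric setting, $\xi_i(u)=(P(i|u)-b)/(a-b)$, and induction in \eqref{eq:Delta} gives
\begin{equation}\label{eq:same}
\Delta_m(u,i,i^{[m]})=\frac{P(u)}{a-b}\Big[P(i^{[m+1]}|u)-a^mb\Big].
\end{equation}
Thus every admissible encoder satisfies $P(i^{[k+1]}|u)\le\eta$. For $q=2$ and $y\ne i$, the same substitution gives
\begin{equation}\label{eq:other}
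\Delta_1(u,i,y)=\frac{P(u)}{a-b}\big[ab-P(yy|u)\big].
\end{equation}

\begin{remark}
For the BIBO channel of \cite{SPK} with $\alpha+\beta<1$, Theorem~\ref{thm:real} says that an output process is attainable if and only if, for every past $u$,
\[
\alpha\le P(1|u)\le\bar\beta,\qquad P(11|u)\le\alpha\bar\beta,\qquad P(00|u)\ge\bar\alpha\beta.
\]
The endpoints $z_L$ and $z_U$ of the maximization in \cite{SPK} are the constant profiles that meet the last two conditions, respectively, with equality.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Consider the constant profile $\xi^*$ and a letter $i$ with $m=k_i<\infty$. If $W(y_j|i)=0$ for some $j$, then $\Delta_m\le0$. Otherwise
\begin{equation}\label{eq:const}
\Delta_m=P(u)\prod_{l=1}^mW(y_l|i)\cdot\left[\xi_i^*-(1-\xi_i^*)\sum_{j=1}^m\prod_{l=1}^j\frac{p^*(y_l)}{W(y_l|i)}\right].
\end{equation}
The bracket is largest when every $y_l$ equals a letter $y$ that attains $\ell_i$. So \eqref{eq:free} makes this profile admissible, and Lemma~\ref{lem:op} shows that the unconstrained capacity is achieved.

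Conversely, suppose that it is achieved. By Lemma~\ref{lem:op} and the uniqueness of $\xi^*$, there is a sequence of admissible encoders with $\frac1n\sum_{t<n}\E\|\xi(Y^t)-\xi^*\|_1\to0$. For each fixed $j$, the average over $t<n$ of $\Pr[Y_{t+1}=\dots=Y_{t+j}=y,\ X_{t+j+1}\ne i]$ then tends to $p^*(y)^j(1-\xi_i^*)$. Sum the inequality $\Delta_m(u,i,y^{[m]})\le0$ over $u$ of length $t$, average over $t$, and let $n\to\infty$. The result is that the bracket in \eqref{eq:const} is nonpositive for $y^{[m]}$, which is \eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}, part 1]
The matrix $W$ is invertible, so the uniform input is the unique optimal one, and $\ell_i=1/(qa)$. Condition \eqref{eq:free} reads $(q-1)\sum_{j=1}^k(qa)^{-j}\ge1$. By \eqref{eq:lambda}, this means $qa\le\lambda$.
\end{proof}

\section{The Optimal Input Distribution}\label{sec:opt}
In this section and the next, we work in the symmetric setting with $\epsilon<\epsilon^*$.

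\begin{lemma}\label{lem:shape}
Equation \eqref{eq:root} has a unique solution $\rho$. For this $\rho$, for $V=V^\rho$ and for each $s\in\cS$, the supremum in \eqref{eq:T} is attained at a unique point $(c_1(s),\dots,c_k(s))$. Each $c_j$ is strictly increasing on $\cS$ and smaller than $1/q$.
\end{lemma}

Let the \emph{counter} $j(u)\in\{0,\dots,k\}$ be the length of the final run of $u$ modulo $k+1$, with $j(\emptyset)=0$. A letter $i$ \emph{opens a run} after $u$ if $j(ui)=1$. If $j(u)=0$ every letter opens a run, and otherwise every letter except the last one of $u$ does.

Define an output law $P^*$ by the following rules.
\begin{enumerate}
\item If the counter is $0$, the next letter is uniform.
\item When a run is opened by a letter whose conditional probability was $p$, set $s=\eta/p$.
\item If the counter is $j\ge1$, the last letter is repeated with probability $c_j(s)$, and the other $q-1$ letters are equally likely.
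\end{enumerate}
Since $p\in[1/q,1/(q-1)]$, the parameter $s$ stays in $\cS$. The $k+1$ probabilities that make up a full run satisfy
\begin{equation}\label{eq:prod}
p\,c_1(s)\cdots c_k(s)=\eta=a^kb.
\end{equation}

A finite \emph{$Q$-graph} \cite{SPP} is a finite strongly connected automaton whose node is updated by each channel output. Let $S$ denote the state of the constraint, that is, the last input and its run length. The \emph{$Q$-graph bound}, in the form given in \cite{SHP}, is the maximum of $I(X;Y|Q)$ over the distributions of $(S,Q,X,Y)$ that obey the constraint and the channel law, and under which the updated pair has the same distribution as $(S,Q)$.

\begin{theorem}[Optimal input distribution]\label{thm:opt}
In the symmetric setting with $\epsilon<\epsilon^*$, the following hold.
\begin{enumerate}
\item $\xi_i(u)=(P^*(i|u)-b)/(a-b)$ is a profile, and its shortest-run encoder is admissible and achieves $\Cfb$.
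\item For every finite $Q$-graph, the $Q$-graph bound is strictly larger than $\Cfb$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:same} and \eqref{eq:prod}, $\Delta_k(u,i,i^{[k]})=0$ whenever $i$ opens a run. An admissible encoder has $E_k=0$, which forces $E_m=aE_{m-1}-P(ui^{[m]})\bar\xi_i(ui^{[m]})$ for $1\le m\le k$. In words, it may send a letter other than $i$ only if the current output run contains no error. After an error it sends $i$ until the run is broken or reaches length $k+1$. This is the link with \cite{Schalkwijk,ADL}.
\end{remark}

\section{DP formulation and solution}\label{sec:dp}
We keep only some of the inequalities of Theorem~\ref{thm:real}, namely
\begin{equation}\label{eq:R}
P(i^{[k+1]}|u)\le\eta\quad\text{whenever $i$ opens a run after $u$}.
\end{equation}
We maximize the output entropy under \eqref{eq:R}, and then check that the maximizer satisfies all the others.

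\subsection{The Bellman equation}
Given $\rho$ and a bounded function $V$ on $[0,\infty)$, put
\begin{gather}
f(c)=g(c)-\rho+\bar c\,V(\eta'/\bar c),\label{eq:f}\\
F_m(c_1,\dots,c_m)=\sum_{j=1}^mc_1\cdots c_{j-1}f(c_j),\qquad
V_m(s)=\sup_{\substack{c\in[0,1]^m\\c_1\cdots c_m\le s}}F_m(c).\label{eq:Vm}
\end{gather}
A term of the form $0\cdot V(\cdot/0)$ is read as $0$.

\begin{lemma}\label{lem:exist}
There are a number $\rho$ and a continuous, concave, nondecreasing function $V$ on $[0,\infty)$, constant on $[1,\infty)$, such that $V=V_k$ and $\rho=\log q+V(q\eta)$.
\end{lemma}
The proof is in Appendix~\ref{app:exist}. Fix such a pair. The function $\psi(p)=-p\log p+pV(\eta/p)$ is strictly concave, and
\begin{equation}\label{eq:psi}
f(c)+\rho=-c\log c+(q-1)\psi\Big(\frac{\bar c}{q-1}\Big),\qquad q\,\psi(1/q)=\rho.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
\emph{Step 1: multipliers.} The last term of \eqref{eq:f} is concave and Lipschitz in $c$. So $f$ is strictly concave, with infinite slopes at $0$ and $1$. Let
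\[
\Psi(w)=\max_{0\le c\le1}[f(c)+cw],
\]
and let $\gamma(w)\in(0,1)$ be the unique maximizer. Then $\Psi$ is continuous and strictly increasing, $\gamma$ is continuous and nondecreasing, and $\gamma(w)\to0$ as $w\to-\infty$. Write $\Psi^m$ for the $m$th iterate. By backward induction, $F_m(c)+w\,c_1\cdots c_m$ has maximum $\Psi^m(w)$, attained only at
\begin{equation}\label{eq:cw}
c_j=\gamma(\Psi^{m-j}(w)),\qquad j=1,\dots,m.
\end{equation}
Given $s>0$, take $w=0$ if the product of these numbers is then at most $s$, and otherwise take $w<0$ so that the product equals $s$. Call $w$ a \emph{multiplier} for $(m,s)$. Every feasible $c$ satisfies $F_m(c)\le\Psi^m(w)-ws$, with equality exactly at \eqref{eq:cw}. Thus \eqref{eq:cw} is the unique maximizer in \eqref{eq:Vm}.

\emph{Step 2: a run that starts from counter $0$.} We have $V_{k+1}(\eta)=\max_c[f(c)+cV(\eta/c)]$. By \eqref{eq:psi}, the bracket equals $\psi(c)+(q-1)\psi(\bar c/(q-1))-\rho$. Its maximum is $0$, attained only at $c=1/q$. Let $w^0$ be a multiplier for $(k+1,\eta)$, and write the maximizer as
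\[
c_j^0=\gamma(\Psi^{k-j}(w^0)),\qquad j=0,\dots,k,\qquad\text{so that }c_0^0=1/q.
\]
An orbit of $\Psi$ is constant or strictly monotone. By \eqref{eq:below}, $c_0^0\cdots c_k^0\le\eta<q^{-(k+1)}$, so some $c_j^0$ is less than $1/q$. Hence $\Psi^l(w^0)$ is strictly increasing in $l$, and all $c_j^0\le1/q$. If $w^0=0$, we would have $0=V_{k+1}(\eta)=\Psi^{k+1}(0)>0$. So $w^0<0$ and $c_1^0\cdots c_k^0=q\eta$. Thus $w^0$ is also a multiplier for $(k,q\eta)$, and
\begin{equation}\label{eq:strict}
V(s)\le V(q\eta)+w^0(q\eta-s)<V(q\eta)\qquad(0\le s<q\eta).
\end{equation}

\emph{Step 3: general $s\in\cS$.} The product of the numbers \eqref{eq:cw} is nondecreasing in $w$. So $(k,s)$ has a multiplier $w(s)\le w^0<0$, with $w(q\eta)=w^0$, and $w(s)$ is strictly increasing in $s$. The maximizer therefore has product exactly $s$, and $c_j(s)\le c_j^0\le1/q$. It is feasible in \eqref{eq:T}, so the restriction of $V$ to $\cS$ is $V^\rho$, and $\rho$ solves \eqref{eq:root}. The solution is unique because $V^\rho$ is nonincreasing in $\rho$.

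\emph{Step 4: strictness.} Let $\kappa(s)$ be the left derivative of $V$ at $s$ minus its right derivative. It is nonnegative and bounded on $\cS$. Varying only the last coordinate of the maximizer gives, for small $|\delta|$ and $B=c_1(s)\cdots c_{k-1}(s)$,
\[
V(s+\delta)-V(s)\ge B\,[f(c_k(s)+\delta/B)-f(c_k(s))].
\]
So $\kappa(s)$ is at most the jump of $f'$ at $c_k(s)$. By \eqref{eq:f}, that jump is $s'\kappa(s')$, where $s'=\eta'/\bar c_k(s)\in\cS$. Hence $\sup_\cS\kappa\le q\eta\sup_\cS\kappa$, and $\kappa=0$ on $\cS$ because $q\eta<1$.

It follows that $f$ is differentiable on $(0,1/q]$. When $\gamma(w)\le1/q$ we then have $w=-f'(\gamma(w))$, so $\gamma$ is strictly increasing on that set. Steps 2 and 3 now show that $c_j(s)$ is strictly increasing in $s$, and that $c_j(s)\le c_j^0<c_0^0=1/q$ for $j\ge1$.
\end{proof}

\subsection{The upper bound}
\begin{lemma}\label{lem:ub}
Every output law that satisfies \eqref{eq:R} has $H(Y^n)\le n\rho+O(1)$, with a constant that does not depend on the law. Under $P^*$, $H(Y^n)=n\rho+O(1)$.
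\end{lemma}
\begin{proof}
Define a bounded function $h$ on histories. If $j(u)=0$, let $h(u)=0$. Otherwise let $h(u)=V_m(P(i^{[m]}|u))$, where $i$ is the last letter of $u$ and $m=k+1-j(u)$. We claim that
\begin{equation}\label{eq:bell}
H(Y|u)+\sum_yP(y|u)h(uy)\le\rho+h(u),
\end{equation}
where $H(Y|u)$ is the entropy of $P(\cdot|u)$.

If $y$ opens a run, then $h(uy)\le V(\eta/P(y|u))$ by \eqref{eq:R}, so $y$ contributes at most $\psi(P(y|u))$ to the left side. When $j(u)=0$, Jensen's inequality bounds the left side by $q\psi(1/q)=\rho$. When $j(u)\ge1$, put $c=P(i|u)$. Jensen's inequality over the other letters and \eqref{eq:psi} bound the left side by $\rho+f(c)+c\,h(ui)$. This is at most $\rho+h(u)$ by \eqref{eq:Vm}, because $P(i^{[m]}|u)=c\,P(i^{[m-1]}|ui)$. Taking expectations in \eqref{eq:bell} and summing over time proves the first assertion.

Under $P^*$, condition \eqref{eq:R} holds with equality and the opening letters are equally likely. Also, each tail $(c_j(s),\dots,c_k(s))$ has the form \eqref{eq:cw} with $w=w(s)$, so it attains $V_m$ at its own product. Hence \eqref{eq:bell} is an equality.
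\end{proof}

\subsection{Achievability}
\begin{proof}[Proof of Theorem~\ref{thm:cap}, part 2, and Theorem~\ref{thm:opt}, part 1]
Here $\sum_{t\le n}I(X_t;Y_t|Y^{t-1})=H(Y^n)-ng(a)$. Admissible encoders satisfy \eqref{eq:R}, so Lemmas~\ref{lem:op} and~\ref{lem:ub} give $\Cfb\le\rho-g(a)$. Equality follows once $P^*$ is produced by an admissible encoder. We check this in three steps.

\emph{(a) $\xi$ is a profile.} We show by induction on time that all conditional probabilities of single letters lie in $[b,a]$. This is clear at counter $0$. In \eqref{eq:prod}, $p\le a$ by induction and every $c_j(s)<1/q<a$. Hence every $c_j(s)\ge b$. The other letters have probability at least $1/q>b$. Finally, if all $q$ probabilities are at least $b$, each is at most $1-(q-1)b=a$.

\emph{(b) $P^*(i^{[k+1]}|u)\le\eta$ for all $u$ and $i$.} If $i$ opens a run, this is \eqref{eq:prod}. Otherwise $u$ ends in $i$ with counter $j\ge1$. The word $i^{[k+1]}$ then completes the current run and begins a new one from counter $0$, so
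\[
P^*(i^{[k+1]}|u)=c_j(s)\cdots c_k(s)\cdot c_0^0\cdots c_{j-1}^0\le c_0^0\cdots c_k^0=\eta.
\]

\emph{(c) $\Delta_1(v,i,y)\le0$ for all $v$ and all $y\ne i$.} Suppose $q\ge3$. A letter either has output probability at most $1/q$, and then $\xi_i\le1/q$, or it is one of $q-1\ge2$ letters with equal $\xi_i$. So $\xi_i\le1/2$ always, and
\[
\Delta_1=bP^*(v)\xi_i(v)-P^*(vy)\bar\xi_i(vy)\le\tfrac12\big[bP^*(v)-P^*(vy)\big]\le0.
\]
Suppose $q=2$, so that $k\ge2$. By \eqref{eq:other} we need $P^*(yy|v)\ge ab$. Any two factors in \eqref{eq:prod} have product at least $ab$, since the other $k-1$ are at most $a$. This settles the case in which the first $y$ does not return the counter to $0$. If it does, then $P^*(yy|v)=c_k(s)/2\ge c_k(s)c_1(s)\ge ab$.

Now use the shortest-run encoder, and consider the event that $k+1$ given consecutive inputs all equal $i$. By (b), \eqref{eq:same} and Theorem~\ref{thm:real}, it has probability zero jointly with the first $k$ corresponding outputs all being $i$. By (c) and Theorem~\ref{thm:real}, an input $i$ that is received as $y\ne i$ is almost surely not followed by the input $i$. So the event has probability zero, and the encoder is admissible.
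\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k1}]
Here $c_1(s)=s$, and $P^*$ is a concatenation of independent, identically distributed cycles. A cycle consists of a uniform letter, $L-1$ changes of letter and one repetition. The probabilities $d_n=\Pr[L=n\mid L\ge n]$ satisfy
\[
d_1=\frac{q\epsilon\bar\epsilon}{q-1},\qquad d_{n+1}(1-d_n)=\epsilon\bar\epsilon.
\]
So $D_n=\Pr[L>n]$ obeys $D_{n+1}=D_n-\epsilon\bar\epsilon D_{n-1}$, whose characteristic roots are $\bar\epsilon$ and $\epsilon$. The values $D_0=1$ and $D_1=1-d_1$ give $D_n=\bar\theta\bar\epsilon^{\,n}+\theta\epsilon^n$. The mean length of a cycle is
\[
1+\E L=1+\frac{\bar\theta}\epsilon+\frac\theta{\bar\epsilon}=\frac{q-1-\epsilon\bar\epsilon}{(q-1)\epsilon\bar\epsilon},
\]
and its entropy is $\log q+H(L)+(\E L-1)\log(q-1)$. The entropy rate $\rho$ is the ratio of this entropy to the mean length. Subtracting $g(a)$ gives \eqref{eq:k1}.
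\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 2]
Start from counter $0$, and let the next $m$ outputs contain no repetition. The probability of repeating the last of them is $d_m=c_1(\eta'/\bar d_{m-1})$, where $d_0=1/q$. By Lemma~\ref{lem:shape}, $d_1<d_0$ and the recursion is strictly increasing, so $d_m$ is strictly decreasing. Thus $P^*(\cdot|u)$ takes infinitely many values. Every letter always has probability at least $b$, so each of these values occurs with positive lower frequency.

Given a $Q$-graph with $N$ nodes, choose $N+1$ of these values. Let $Z_t$ be the index of $P^*(\cdot|Y^{t-1})$ among them, with $Z_t=0$ if it is none of them. Run the optimal encoder, average the distribution of $(S_{t-1},Q_{t-1},Z_t,X_t,Y_t)$ over $t\le n$, and take a limit point. The limiting $(S,Q,X,Y)$ is feasible for the $Q$-graph bound.

Since $Q_{t-1}$ and $Z_t$ are functions of $Y^{t-1}$, we have $H(Y|Q,Z)\ge\rho$. Two different nonzero values of $Z$ share a node with positive probability, and they give $Y$ different distributions. Hence $H(Y|Q)>H(Y|Q,Z)$, and $I(X;Y|Q)=H(Y|Q)-g(a)>\Cfb$.
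\end{proof}

\section{Summary and concluding remarks}\label{sec:end}
With feedback, limits on the runs of the input are equivalent to explicit inequalities on the profile. For the $q$-ary symmetric channel, only one family of these inequalities matters: after any past, a forbidden run may appear at the output with probability at most $a^kb$. This gave the threshold $1-\lambda/q$, the series \eqref{eq:k1}, and the capacity and an optimal input distribution for every $k$.

For $k\ge2$ below the threshold, our answer is the one-dimensional fixed-point equation \eqref{eq:T}--\eqref{eq:root}, and we do not have a closed form. Achievability was shown by random coding over strategies. It would be interesting to turn the behaviour of the optimal encoder after an error into a scheme as simple as those of \cite{Schalkwijk,ADL}.

\appendices
\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
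Let $\mathcal K$ be the set of continuous, concave, nondecreasing functions on $[0,\infty)$ that are constant on $[1,\infty)$. For $0<\sigma<1$, multiply the last term of \eqref{eq:f} by $\sigma$, and consider the map $V\mapsto V_k$. In the variables $B_j=c_1\cdots c_j$, the objective is $\sum_jB_{j-1}f(B_j/B_{j-1})$. It is continuous and concave on $1=B_0\ge\dots\ge B_k\ge0$, and the constraint is $B_k\le s$. So the map preserves $\mathcal K$. It is a $\sigma$-contraction, and its fixed point is continuous in $\rho$.

Since $0\le g\le\log q$, the fixed point is nonnegative for $\rho=0$ and nonpositive for $\rho=\log q$. Hence some $\rho_\sigma\in[0,\log q]$ has a fixed point $U_\sigma$ with $\rho_\sigma=\log q+U_\sigma(q\eta)$. In particular, $-\log q\le U_\sigma(q\eta)\le0$ and $U_\sigma(\eta')\le0$. The choice $c_1=0$ gives
\[
U_\sigma(0)\ge-\rho_\sigma+\sigma U_\sigma(\eta')\ge U_\sigma(\eta')-\log q.
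\]
By concavity, the slope of $U_\sigma$ on $[\eta',\infty)$ is at most $(\log q)/\eta'$. By the Arzel\`a--Ascoli theorem, there is a sequence $\sigma\to1$ along which $\rho_\sigma$ converges and $U_\sigma$ converges uniformly on $[\eta',\infty)$. Only these values enter \eqref{eq:f}, so the fixed-point equation extends the uniform convergence to $[0,\infty)$. The limit is the required pair. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:inc}}\label{app:inc}
Consider an admissible encoder that does not use feedback.

Suppose first that $\epsilon<\epsilon^*$. A nonconstant input word of length $k+1$ produces $i^{[k+1]}$ with probability at most $\eta$, with equality only if it contains $k$ copies of $i$. Since $qk>k+1$, equality cannot hold for all $i$. Without feedback, the law of the next $k+1$ outputs given $u$ is a mixture over such input words. So there is a constant $s_0<q\eta$ with $\sum_iP(i^{[k+1]}|u)\le s_0$ for all $u$.

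At a history with counter $0$, the concavity of $V$ then bounds the left side of \eqref{eq:bell} by $\log q+V(s_0)$. By \eqref{eq:strict}, this is less than $\rho$ by a fixed amount. From any history, the counter equals $0$ now or within $k$ steps with probability at least $b^k$. So such histories have lower frequency at least $b^k/(k+1)$. Summing \eqref{eq:bell} gives $H(Y^n)\le n(\rho-\delta)+O(1)$ for a fixed $\delta>0$, and Fano's inequality completes this case.

Suppose now that $\epsilon\ge\epsilon^*$. Without feedback,
\[
\E\prod_{j=1}^{k+1}\frac{\mathbf 1\{Y_{t+j}=i\}-b}{a-b}=\Pr[X_{t+1}=\dots=X_{t+k+1}=i]=0.
\]
If the rate $\Cfb=\log q-g(a)$ could be approached, there would be such encoders with $H(Y^n)=n\log q-o(n)$. By subadditivity and concavity of entropy, the time-averaged distribution of $k+1$ consecutive outputs would tend to the uniform one. Under the uniform distribution the expectation above is $q^{-(k+1)}>0$, a contradiction. \hfill$\blacksquare$

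\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
By \eqref{eq:lambda}, $r_k=1$, $(q-1)r_1=\lambda$, and $\lambda r_j=(q-1)r_1+r_{j+1}$ for $1\le j<k$. Put $r_0=qr_1/\lambda$. Let $P^0$ be the output law that never repeats at counter $k$, and otherwise has
\[
P^0(y|u)=\frac{r_{j(uy)}}{\lambda r_{j(u)}}.
\]
Its entropy rate is $\log\lambda$, and its counter has the unique stationary distribution $\pi$. It satisfies \eqref{eq:R}, so $\rho\ge\log\lambda$. If $i$ opens a run after $u$, then $P^0(i^{[k]}|u)=\mu^0(u):=1/(\lambda^kr_{j(u)})$.

For a law $P$ and an opening letter $i$, write $\mu=P(i^{[k]}|u)$. We consider two laws. One is $P^*$. The other, $P^1$, agrees with $P^0$ at counters below $k$; at $ui^{[k]}$ it repeats with probability $\eta/\mu$ and otherwise changes letter uniformly. For small $\eta$, induction on time shows that $P^1$ is well defined, with $\mu=\mu^0(1+O(\eta))$. Both laws satisfy \eqref{eq:R} with equality and restart at counter $0$, which has frequency at most $q\eta$. Write $\langle\cdot\rangle$ for the long-run time average of an expectation over $u$.

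For either law, the quantity $H(Y|u)+\sum_yP(y|u)\log r_{j(uy)}-\log r_{j(u)}$ equals $\log\lambda-K_u$ if $j(u)<k$, where $K_u=D(P(\cdot|u)\|P^0(\cdot|u))$. If $j(u)=k$ and the repetition probability is $c$, it equals $\log\lambda+\omega(c)$, where
\[
\omega(c)=H_2(c)+c\log\frac q{(q-1)\lambda}.
\]
Setting $K_u=0$ at counter $k$, the entropy rate is therefore
\begin{equation}\label{eq:rate}
\log\lambda-\langle K_u\rangle+\Big\langle\sum_{i:\,j(ui)=1}\mu\,\omega(\eta/\mu)\Big\rangle.
\end{equation}
Also $\mu\,\omega(\eta/\mu)\le\eta\log\frac{eq\mu}{\lambda\eta'}$, with error $O(\eta^2)$ when $\mu$ is bounded away from zero. The sum in \eqref{eq:rate} has $q-1$ terms except at counter $0$. For $P^1$ we have $K_u=0$, and the distribution of the counter tends to $\pi$. So its entropy rate is
\begin{equation}\label{eq:exp}
\log\lambda+\eta'\left[\log\frac{eq}{\lambda\eta'}-k\log\lambda-\sum_{j=1}^k\pi_j\log r_j\right]+o(\eta).
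\end{equation}
By Lemma~\ref{lem:ub}, this is a lower bound on $\rho$.

For $P^*$, \eqref{eq:rate} equals $\rho\ge\log\lambda$, so $\langle K_u\rangle=O(\eta\log(1/\eta))$. At counter $k$, the total variation distance between $P^*(\cdot|u)$ and $P^0(\cdot|u)$ is the repetition probability, whose contribution to the time average is at most $q\eta$. With Pinsker's inequality at the other counters, the average distance tends to zero. Hence the distribution of the counter tends to $\pi$, and $\langle\sum_{i:\,j(ui)=1}|\mu-\mu^0|\rangle\to0$. Using $\log\mu\le\log\mu^0+\mu/\mu^0-1$ in \eqref{eq:rate} shows that \eqref{eq:exp} is also an upper bound on $\rho$.

Finally, $\eta'=\epsilon(1-\epsilon)^k$ and $g(a)=\epsilon\log\frac{e(q-1)}\epsilon+O(\epsilon^2)$. Subtracting $g(a)$ from \eqref{eq:exp} gives \eqref{eq:low}. \hfill$\blacksquare$

\begin{thebibliography}{14}
\bibitem{SPK} O.~Sabag, H.~H. Permuter, and N.~Kashyap, ``Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1701.06174.
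\bibitem{ImminkCai} K.~A.~S. Immink and K.~Cai, ``Design of capacity-approaching constrained codes for DNA-based storage systems,'' \emph{IEEE Commun. Lett.}, vol.~22, 2018.
\bibitem{YKT} S.~Yang, A.~Kav\v{c}i\'c, and S.~Tatikonda, ``Feedback capacity of finite-state machine channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{SPKbec} O.~Sabag, H.~H. Permuter, and N.~Kashyap, ``The feedback capacity of the $(1,\infty)$-RLL input-constrained erasure channel,'' arXiv:1503.03359.
\bibitem{PSP} O.~Peled, O.~Sabag, and H.~H. Permuter, ``Feedback capacity and coding for the $(0,k)$-RLL input-constrained BEC,'' arXiv:1712.02690.
\bibitem{RK} V.~A. Rameshwar and N.~Kashyap, ``A feedback capacity-achieving coding scheme for the $(d,\infty)$-RLL input-constrained binary erasure channel,'' arXiv:2204.06780.
\bibitem{Thangaraj} A.~Thangaraj, ``Dual capacity upper bounds for noisy runlength constrained channels,'' arXiv:1609.00189.
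\bibitem{HanMarcus} G.~Han and B.~Marcus, ``Asymptotics of input-constrained binary symmetric channel capacity,'' arXiv:0803.3360.
\bibitem{SPP} O.~Sabag, H.~H. Permuter, and H.~D. Pfister, ``A single-letter upper bound on the feedback capacity of unifilar finite-state channels,'' arXiv:1604.01878.
\bibitem{SHP} O.~Sabag, B.~Huleihel, and H.~H. Permuter, ``Graph-based encoders and their performance for finite-state channels with feedback,'' arXiv:1907.08063.
\bibitem{GBSP} A.~Grigorescu, H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties,'' arXiv:2201.11639.
\bibitem{EMS} O.~Elishco, T.~Meyerovitch, and M.~Schwartz, ``Semiconstrained systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Schalkwijk} J.~P.~M. Schalkwijk, ``A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, 1971.
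\bibitem{ADL} R.~Ahlswede, C.~Deppe, and V.~Lebedev, ``Non-binary error correcting codes with noiseless feedback, localized errors, or both,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006.
\end{thebibliography}
\end{document}
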